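# Aiming Frozen Fourier Features: When Fewer Features Beat the Exact Kernel in Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The independence test of Ren et al. draws $m$ random Fourier frequencies per variable, freezes them, and learns one bandwidth per coordinate. We ask whether the result still approximates the Gaussian-kernel test with learned bandwidths, and show that it does not. For dependence of order $p\ge2$ along generic hidden directions in $\mathbb R^d$, we determine the local sample complexity of the best bandwidths, up to constants and for every $m$:
$$\min\Big\{m,\ \frac{d^{2p-1}}{\min\{\log(em),\sqrt d\}^{2p-2}}\Big\}.$$
The exact kernel with its best bandwidths has complexity $d^p$. A few features therefore beat it, more features do harm up to a peak near $d^{2p-1}$, and returning to the exact kernel's rate takes $\exp(\Omega(\sqrt d))$ features. The cause is that the bandwidths can aim one frozen frequency at the hidden direction, but cannot aim many. The gain survives learning. For $m\le\sqrt d$, exhaustive maximization of the objective of Ren et al. over a fixed grid has local sample complexity $O(d)$, which is optimal among all tests.

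## 1 Introduction

The Hilbert-Schmidt Independence Criterion (HSIC) [8] is a standard statistic for detecting nonlinear dependence. Random Fourier features [14] reduce its cost to linear time [21], and learning the kernels improves its power [16, 19]. Ren et al. [15] combine the two ideas. Their test LFHSIC-M samples frequencies once and then learns a diagonal rescaling of the data. Its variant LFHSIC-G learns a single scale.

Existing theory treats the features as an approximation to a kernel. The consistency theorem of [15] asks for enough features to approximate the learned kernel. For two-sample testing, Choi and Kim [4] give numbers of features that suffice for the exact kernel's minimax rate, and Choi, Pandey and Sarkar [5] retain that rate with a different approximation. High-dimensional analyses [20, 23] show that exact kernels have difficulty with higher-order structure. None of these results describes the best power attainable when the bandwidths may depend on the sampled frequencies.

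One experiment in [15] suggests that this dependence matters. On their ISA data, LFHSIC-M clearly outperforms LFHSIC-G, although a random rotation has spread the signal over all coordinates. This leads to our question: *what can coordinate-wise bandwidths do with frozen frequencies that they cannot do with the kernel itself?*

There are related ideas in other settings. Directly optimizing a few features is known to be useful [2, 9]. RFFNet [12] learns the same diagonal rescaling for supervised learning. Masks [22] and diagonal layers [7] can make frozen random networks expressive, and our construction is in this spirit. Our main technical result is the matching converse, which holds over all bandwidth vectors at once.

**Contributions.** 1) We find the sample complexity of the best bandwidths for every number of features, with no logarithmic gap. It is not monotone in that number. 2) We prove an oracle inequality for the learning objective of [15] under local alternatives, where the variance lower bound assumed in [15, Theorem 2] fails. 3) We show that learned features can be minimax optimal while the exact kernel with oracle bandwidths loses a factor $d^{p-1}$.

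**Outline.** Sec. 2 defines the test and the model. Sec. 3 expresses power in the frequency domain. Sec. 4 explains how frequencies are aimed. Sec. 5 states the main theorems, Sec. 6 compares the rates, and Sec. 7 concludes. All proofs are in the Appendix.

## 2 Preliminaries and Notations

**The test.** Let $\omega_1,\dots,\omega_m$ be independent draws from $\gamma=\mathcal N(0,I_d)$, and let $\Omega=(\omega_{ji})$ be the matrix with these rows. In the notation of [15], $m=D/2$. For a nonzero vector of inverse bandwidths $\theta\in[0,\infty)^d$, put
$$w_j=\theta\odot\omega_j,\qquad k_\theta(x,x')=\frac1m\sum_{j=1}^m\cos\big(w_j^T(x-x')\big),$$
where $\odot$ is the entrywise product. The *exact kernel* is $\exp(-\|\theta\odot(x-x')\|^2/2)$. The variable $Y$ has its own independent frequencies, and primes mark its quantities.

Let $\mathrm{HSIC}_n$ be the squared Hilbert-Schmidt norm of the empirical cross-covariance of the two feature maps on $n$ samples. The test rejects when $n\,\mathrm{HSIC}_n$ exceeds $\hat c_\alpha$, the $(1-\alpha)$-quantile of a gamma law. Up to factors tending to one, this law has mean $\operatorname{tr}\hat C_X\operatorname{tr}\hat C_Y$ and variance $2\|\hat C_X\|_{\rm HS}^2\|\hat C_Y\|_{\rm HS}^2$, where $\hat C_X,\hat C_Y$ are the empirical feature covariances. We fix $\alpha\le0.3$.

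The bandwidths are learned on a separate sample by maximizing
$$J=(\mathrm{HSIC}_n-\hat c_\alpha/n)/\hat\sigma .$$
Here $\hat\sigma^2$ is the plug-in variance of the influence function of HSIC, which is the estimator of [15, Sec. 4.2]. We set $J=-\infty$ if $\hat\sigma=0$.

**The model.** Write $f_u(x)=f(u^Tx)$. The law $\mathbb P_\varepsilon$ of $(X,Y)$ has density
$$1+\varepsilon f_u(x)g_v(y)\tag{1}$$
with respect to $\gamma\otimes\gamma$. With $\xi_0\sim\mathcal N(0,1)$, we assume:

(a) The functions $f,g$ are bounded and Lipschitz, and $\mathbf Ef(\xi_0)^2=\mathbf Eg(\xi_0)^2=1$. Both have Hermite rank $p\ge2$. That is, $p$ is the least $k\ge0$ with $\mathbf E[f(\xi_0)\xi_0^k]\ne0$, and likewise for $g$.

(b) The directions $u,v$ are unit vectors with $d^{-1}\sum_i|\sqrt d\,u_i|^{10p}\le\kappa$, and likewise for $v$.

Thus $X$ and $Y$ are standard normal and uncorrelated. Condition (b) holds on $\{\pm d^{-1/2}\}^d$ with $\kappa=1$. By Markov's inequality, it holds for a uniformly random direction with any prescribed probability less than one, with $\kappa$ independent of $d$.

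**Definition 1.** *Set $\varepsilon=\sqrt{h/n}$ and let $n\to\infty$, with the dimension and the kernels fixed. The sample cost $H(\theta,\theta')$ is the infimum of those $h$ for which the limiting power is at least $0.9$.*

This is the usual Pitman comparison: a weak dependence of strength $\varepsilon$ takes about $H/\varepsilon^2$ samples to detect.

Fix $\delta\in(0,1)$. "With high probability" (w.h.p.) means with probability at least $1-\delta$ over the frequencies, for given $u,v$. We always assume $d\ge d_0$. The constants $c,C,d_0$, and those in $\asymp$, depend only on $f,g,\kappa,\alpha,\delta$. In particular, they do not depend on $m$ or $d$.

## 3 Revisiting Learned Bandwidths in the Frequency Domain

Let $K$ be the integral operator of the centered kernel on $L^2(\gamma)$. Its centered alignment [6] with the signal is
$$A(\theta)=\langle f_u,Kf_u\rangle/\|K\|_{\rm HS}\in[0,1].$$
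Let $\lambda=(\lambda_i)$ be the positive eigenvalues of $K\otimes K'$, and let $\nu_i$ be the coordinates of $f_u\otimes g_v$ along their eigenfunctions. The population HSIC is $\varepsilon^2S$, where
$$S=\sum_i\lambda_i\nu_i^2=\langle f_u,Kf_u\rangle\langle g_v,K'g_v\rangle=\|\lambda\|_2\,A(\theta)A'(\theta').$$

**Proposition 1** (Local Power). *For random-feature or exact kernels, the limiting power is at most $0.6$ if $hAA'\le c$, and at least $0.99$ if $hAA'\ge C$. Hence $H\asymp1/(AA')$.*

The alignment has an explicit form. For a frequency $w$ with $t=u^Tw$, define
$$s(w)=\big|\mathbf Ef_u(X)e^{\mathrm iw^TX}\big|^2=e^{-(\|w\|^2-t^2)}|\hat f(t)|^2,\qquad\hat f(t)=\mathbf Ef(\xi_0)e^{\mathrm it\xi_0}.\tag{2}$$
Then
$$A(\theta)=\frac1N\sum_{j=1}^ms(w_j),\qquad N=m\|K\|_{\rm HS}.\tag{3}$$
A frequency carries a constant amount of signal only if it has moderate length and a constant correlation with $u$.

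**Proposition 2** (Two Baselines). *(i) For the exact kernel, $\sup_\theta A(\theta)\asymp d^{-p/2}$, and a common bandwidth attains this order. (ii) For $m$ random frequencies, w.h.p. every common bandwidth has $A\le C\sqrt m\,d^{-p}$.*

**Example.** Take $f=g\propto\cos(\cdot)-e^{-1/2}$. This is a hidden-direction analogue of the Sinusoid model in [15], and it has $p=2$. The exact kernel costs $d^2$, and separate bandwidths improve it by at most a constant factor. A bounded number of features with a common bandwidth costs at least order $d^4$. One might conclude that separate bandwidths are of little use here. In fact they reduce the last cost to $O(1)$.

## 4 Aiming Fourier Features

### 4.1 One Frequency Can Be Aimed

Define
$$\Theta=\{0,d^{-1/2},1\}^d\setminus\{0\},\qquad I_0=\{i:|\omega_{1i}|\le d^{-1/2}\},\qquad\Theta_1=\{\theta\in\Theta:\theta_i=1\text{ on }I_0\}.$$

**Proposition 3** (Aiming). *Suppose $\log(em)\le d^{1/4}$. W.h.p., some $\theta^*\in\Theta_1$ has $s(w_1)\ge c$, and every $\theta\in\Theta_1$ satisfies $\|K\|_{\rm op}\le2/m$ and $\|K\|_{\rm HS}^2\le2/m$. In particular, $A(\theta^*)\ge c/\sqrt m$.*

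The construction has two parts. It keeps coordinates on which $\omega_1$ and $u$ agree in sign, which correlates $w_1$ with $u$. It also puts a large scale on $I_0$. This barely changes $w_1$, but it makes the features of different frequencies nearly orthogonal.

### 4.2 Many Frequencies Cannot Be Aimed

With $d$ free parameters one might hope to aim many frequencies. The next inequality prevents this.

**Proposition 4** (Aiming Budget). *W.h.p., for all $\theta$ and all nonempty $T\subseteq\{1,\dots,m\}$,*
$$\sum_{j\in T}(u^Tw_j)^2\le C\Big(\frac1{|T|}+\|u\|_\infty^2\log(em)\Big)\sum_{j\in T}\|w_j\|^2 .$$

Thus, among frequencies of comparable length, the $k$-th best has squared correlation $O(1/k)$ with $u$, apart from a term that is small unless $m$ is very large.

### 4.3 The Learning Rules

Put
$$\ell=\min\{\log(em),\sqrt d\},\qquad b=\ell^{p-1}d^{1/2-p},\qquad R(m,d)=\min\{m,b^{-2}\}.$$
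We consider two rules. Each trains on $n$ samples and tests on $n$ fresh ones, using all $m$ frequencies.

- **Rule A** maximizes $J$ over $\Theta\times\Theta$. This is Algorithm 1 of [15] with exhaustive search in place of gradient steps.
- **Rule B** uses $\theta=\theta'=\sqrt{\ell/(8d)}\,\mathbf 1$ if $m\ge b^{-2}$. Otherwise it maximizes, over $\Theta_1\times\Theta_1'$, the statistic $\mathrm{HSIC}_n$ computed from only the first frequency of each variable.

Neither rule knows $u,v,f$ or $g$. Rule B uses $p$ to choose its branch.

## 5 Theoretical Results

Our main result covers every number of features and all bandwidths, with no restriction on their range.

**Theorem 1** (Sharp Sample Cost). *For every $m\ge1$, w.h.p.,*
$$\sup_\theta A(\theta)\asymp m^{-1/2}+b,\qquad\inf_{\theta,\theta'}H(\theta,\theta')\asymp R(m,d)=\min\Big\{m,\frac{d^{2p-1}}{\ell^{2p-2}}\Big\}.$$

The term $m^{-1/2}$ comes from one aimed frequency, diluted by the others. The term $b$ comes from approximating a kernel with a common bandwidth. The theorem says that no other choice of bandwidths improves on the better of these two by more than a constant. By continuity, requiring all $\theta_i>0$ changes nothing.

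Next we turn to learning.

**Theorem 2** (Oracle Inequality for $J$). *Fix $M\ge2$ pairs of random-feature kernels before seeing the data. Suppose that one pair satisfies*
$$hS\ge C\big(\|\lambda\|_2\sqrt{\log M}+\|\lambda\|_\infty\log M\big),$$
*where $C$ depends only on $\alpha$. Then the test that selects a pair by maximizing $J$ has power with limit inferior at least $0.9$.*

The proof uses the threshold term in $J$, which the signal-to-noise objective of [19] omits. With this term, the limit of $\sqrt nJ$ is a lower bound on the distance from the data to the acceptance region. A large value of $J$ therefore certifies power, however small $\hat\sigma$ is.

**Theorem 3** (Optimal Learning). *W.h.p., the power has limit inferior at least $0.9$ in each of the following cases:*

*(i) Rule A is used, $\log(em)\le d^{1/4}$, and $h\ge C(d+m\sqrt d)$.*

*(ii) Rule B is used, $m$ is arbitrary, and $h\ge C(d+R(m,d))$.*

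*Both terms in (ii) are necessary:*

*(iii) If $h\le d/100$, every test on the $2n$ samples has power at most its size plus $0.1$ for some $u,v\in\{\pm d^{-1/2}\}^d$. If $h\le cR(m,d)$, then w.h.p. every training rule that selects from a fixed finite set of bandwidths has power with limit superior at most $0.6$.*

## 6 Performance Comparison

Table 1 collects the proved rates. We report no experiments.

Table 1: Sample cost in model (1).

| Kernel | Bandwidths | Cost |
|---|---|---|
| Exact | oracle, common or separate | $\asymp d^p$ |
| $m$ frequencies | oracle, common | $\ge cd^{2p}/m$ |
| $m$ frequencies | oracle, separate | $\asymp R(m,d)$ |
| $m$ frequencies | learned by Rule B | $\asymp d+R(m,d)$ |
| $m\le\sqrt d$ frequencies | learned by Rule A | $\asymp d$ |

The last two rows are worst-case costs over the directions.

For the example of Sec. 3, the oracle cost grows linearly in $m$. It passes the exact kernel's cost at $m\asymp d^2$ and peaks at order $d^3/\log^2d$. It then falls as $d^3/\log^2m$, and returns to order $d^2$ only when $\log m$ is of order $\sqrt d$.

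## 7 Conclusion

When coordinate-wise bandwidths are learned on frozen frequencies, the features can do something that their kernel cannot: point at a hidden direction. We determined the size of this advantage for every number of features and showed that it can be learned from an optimal number of samples. The best attainable power can therefore fall substantially when features are added. It remains open how much of the advantage gradient methods recover.

# Appendix

Each proof uses a bounded number of high-probability events, and we divide $\delta$ among them without comment. Assumption (b) and Hölder's inequality give
$$\|u\|_\infty^2\le Cd^{-9/10},\qquad\sum_iu_i^4\le C/d,\qquad\sum_iu_i^{4p}\le Cd^{1-2p},\qquad\|u\|_1\ge c\sqrt d.\tag{4}$$

## A Some Auxiliary Lemmas

**Lemma 1** (Signal). *The function $s$ is $2$-Lipschitz and takes values in $[0,1]$. There is $t_0>0$ such that $|\hat f(t)|^2\ge ct^{2p}$ for $|t|\le t_0$. With $t=u^Tw$ and $\rho=t/\|w\|$,*
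$$s(w)\le Ct^{2p}e^{t^2-\|w\|^2}\le Ct^{2p},\qquad s(w)\le C\rho^{2p}\min\{\|w\|^2,\|w\|^{-2}\}.\tag{5}$$

*Proof.* By Cauchy–Schwarz, $\mathbf Ef_u(X)e^{\mathrm iw^TX}$ and its derivative in any unit direction have modulus at most $1$. This gives the first claim.

Taylor's formula gives $|\hat f(t)|\asymp|t|^p$ near zero. Integration by parts gives $|\hat f(t)|\le C/|t|$. Hence $|\hat f(t)|^2\le C\min\{t^{2p},t^{-2}\}$. By (2), this proves the first bound in (5), and the second when $\|w\|\le1$.

Now let $\|w\|>1$. If $\rho^2\ge1/2$, use $s(w)\le Ct^{-2}$. If $\rho^2<1/2$, use $s(w)\le C\rho^{2p}\|w\|^{2p}e^{-\|w\|^2/2}$. ∎

**Lemma 2** (Noise). *Put $a_j=e^{-\|w_j\|^2}$, $V_i=\sum_ja_jw_{ji}^2$ and $\psi(z)=\frac12[(e^z-1)^2+(e^{-z}-1)^2]$. Then*
$$N^2=\sum_{j,k}a_ja_k\psi(w_j^Tw_k),\tag{6}$$
$$N^2\ge c\sum_j\min\{1,\|w_j\|^4\},\qquad\sum_iu_i^{2p}V_i\le Cd^{1/2-p}N.\tag{7}$$

*Proof.* Let $e_w(x)=e^{\mathrm iw^Tx}-e^{-\|w\|^2/2}$. Then $K=\frac1{2m}\sum_{j,\pm}e_{\pm w_j}e_{\pm w_j}^*$ and
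$$\langle e_w,e_{\tilde w}\rangle=e^{-(\|w\|^2+\|\tilde w\|^2)/2}\big(e^{w^T\tilde w}-1\big).$$
This gives (6). All its terms are nonnegative, and the $j$-th diagonal term lies between $(1-a_j)^2/2$ and $1$. The first bound in (7) follows.

Next, $\psi(z)=\sum_{k\ge1}(4^k-2)z^{2k}/(2k)!\ge z^2$. Therefore $N^2\ge\|\sum_ja_jw_jw_j^T\|_F^2\ge\sum_iV_i^2$. Cauchy–Schwarz and (4) give the second bound. ∎

**Lemma 3** (Averaging over Signs). *Let $\epsilon$ be uniform on $\{\pm1\}^d$. Every Hilbert-Schmidt operator $K$ satisfies*
$$\mathbf E_\epsilon\langle f_{\epsilon\odot u},Kf_{\epsilon\odot u}\rangle\le Cd^{-p/2}\|K\|_{\rm HS}.\tag{8}$$
*Moreover, with $\bar s(w)=\mathbf E_\epsilon s(\epsilon\odot w)$, arbitrary frequencies $w_1,\dots,w_m$ satisfy*
$$\sum_j\bar s(w_j)\le CbN+1.\tag{9}$$

*Proof.* Let $f_k$ be the normalized Hermite coefficients of $f$. For unit vectors $u,\tilde u$,
$$|\langle f_u,f_{\tilde u}\rangle|=\Big|\sum_{k\ge p}f_k^2(u^T\tilde u)^k\Big|\le|u^T\tilde u|^p.\tag{10}$$
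By Khintchine's inequality and (4),
$$\|\mathbf E_\epsilon f_{\epsilon\odot u}\otimes f_{\epsilon\odot u}\|_{\rm HS}^2\le\mathbf E\Big(\sum_i\epsilon_iu_i^2\Big)^{2p}\le Cd^{-p}.$$
Cauchy–Schwarz now gives (8). If $\log(em)>\sqrt d$, then $b=d^{-p/2}$, and (9) follows from (8).

Suppose instead that $\ell=\log(em)\le\sqrt d$. The variable $t=u^T(\epsilon\odot w)$ is sub-Gaussian with variance proxy $q=\sum_iu_i^2w_i^2\le\|u\|_\infty^2\|w\|^2$.

If $\|w\|^2\le2\ell$, then $q\le1/8$ by (4). Hence $\mathbf Et^{2p}e^{t^2}\le(\mathbf Et^{4p}\,\mathbf Ee^{2t^2})^{1/2}\le Cq^p$. Jensen's inequality gives
$$q^p\le\|w\|^{2p-2}\sum_iu_i^{2p}w_i^2.\tag{11}$$
By (5) and (7), these frequencies contribute at most $C\ell^{p-1}\sum_iu_i^{2p}V_i\le CbN$.

If $\|w\|^2>2\ell$, then (2) and Hoeffding's inequality give
$$\bar s(w)\le e^{-\ell}+\mathbb P(t^2>\|w\|^2/2)\le(em)^{-1}+2e^{-cd^{9/10}}.$$
Since $m\le e^{\sqrt d}$, these frequencies contribute at most $1$. ∎

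**Lemma 4** (Common Bandwidth). *Let $\theta=\sqrt{\ell/(8d)}\,\mathbf 1$. If $m\ge d^2$, then w.h.p. $A(\theta)\ge cb$. For the exact kernel with $\ell=\sqrt d$, $A(\theta)\ge cd^{-p/2}$.*

*Proof.* Put $\zeta=\ell/(8d)$, so that $d\zeta^2\le1/64$. Let $w,\tilde w$ be independent $\mathcal N(0,\zeta I_d)$ vectors. The components of $w$ along and orthogonal to $u$ are independent. So (2) and Lemma 1 give
$$\mathbf Es(w)\ge c(1+2\zeta)^{-(d-1)/2}\zeta^p\ge ce^{-d\zeta}\zeta^p,$$
$$\mathbf Es(w)^2\le C(1+4\zeta)^{-(d-1)/2}\zeta^{2p}\le Ce^{-2d\zeta}\zeta^{2p}.$$
Since $\psi(z)\le\cosh2z-1$, Gaussian integration gives
$$\mathbf Ee^{-\|w\|^2-\|\tilde w\|^2}\psi(w^T\tilde w)\le(1+2\zeta)^{-d}\Big[\Big(1-\frac{4\zeta^2}{(1+2\zeta)^2}\Big)^{-d/2}-1\Big]\le Ce^{-2d\zeta}d\zeta^2.$$
For the exact kernel, $\mathbf Es(w)$ equals $\langle f_u,Kf_u\rangle$ and the last expectation equals $\|K\|_{\rm HS}^2$. Thus $A\ge c\zeta^{p-1}/\sqrt d$, as claimed.

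For finite $m\ge d^2$, Chebyshev's inequality gives $\sum_js(w_j)\ge cme^{-d\zeta}\zeta^p$ with probability at least $1-C/m$. By (6),
$$\mathbf EN^2\le m+Cm^2e^{-2d\zeta}d\zeta^2.$$
The first term is at most a constant times the second, because $e^{2d\zeta}\le(em)^{1/4}$ and $d\zeta^2\ge c/d\ge c/\sqrt m$. Markov's inequality gives $A\ge c\zeta^{p-1}/\sqrt d\ge cb$ w.h.p. ∎

## B Proof of Proposition 1

**Step 1: the limit.** Let $\phi,\phi'$ be the feature maps, centered under $\gamma$. The empirical cross-covariance satisfies
$$\sqrt n\,\hat C=n^{-1/2}\sum_{a=1}^n\phi(x_a)\otimes\phi'(y_a)+o_P(1).$$
The summands are bounded. Their mean is $\varepsilon\,\mathbf E[f_u\phi]\otimes\mathbf E[g_v\phi']$, and their covariance tends to $C_X\otimes C_Y$ in trace norm. By the central limit theorem for triangular arrays in Hilbert space, $\sqrt n\,\hat C$ converges in law. In the eigenbasis of $C_X\otimes C_Y$, the limit has coordinates $\sqrt{\lambda_i}Z_i$, where $Z_i=\xi_i+\sqrt h\,\nu_i$ and the $\xi_i$ are independent standard normals. Hence
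$$n\,\mathrm{HSIC}_n\xrightarrow{d}Q_h=Q(Z),\qquad Q(z)=\sum_i\lambda_iz_i^2.\tag{12}$$
Also $\hat c_\alpha$ converges in probability to the $(1-\alpha)$-quantile $r$ of the gamma law with mean $\sum\lambda_i$ and variance $2\|\lambda\|_2^2$. The limiting power is $\mathbb P(Q_h>r)$.

**Step 2: the threshold.** We claim that
$$r\le\sum_i\lambda_i+\sqrt{2/\alpha}\,\|\lambda\|_2,\qquad\mathbb P(Q_0>r)\le\tfrac12.\tag{13}$$
The first bound is Chebyshev's inequality. For the second, note that the gamma shape is at least $1/2$. The probability that a gamma variable exceeds its mean increases with the shape [13], so here it is at least $\mathbb P(\chi_1^2>1)>0.3$. Thus $r\ge\mathbf EQ_0$. The median of a convex function of a Gaussian vector is at most its mean [10], which proves the claim.

**Step 3: power.** Put $x=hS/\|\lambda\|_2=hAA'$. Direct calculation gives
$$\mathbf EQ_h=\sum_i\lambda_i+hS,\qquad\operatorname{Var}Q_h\le(2+4x)\|\lambda\|_2^2,\qquad\mathbf E(Q_h-Q_0)^2\le(x^2+4x)\|\lambda\|_2^2.$$
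For $x\ge C$, (13) and Chebyshev's inequality yield
$$\mathbb P(Q_h-r\ge hS/2)\ge0.99.\tag{14}$$

For small $x$ we use the Carbery–Wright inequality [3]. It states that a nonzero quadratic polynomial $F$ of independent standard normals satisfies $\mathbb P(|F|\le y\|F\|_{L^2})\le C\sqrt y$, with a universal $C$. This bound and the median bound above pass to our infinite sums by truncation. Applying it to $F=Q_0-r$ gives, for every $y>0$,
$$\mathbb P(Q_h>r)\le\tfrac12+C\sqrt y+(x^2+4x)/y^2.$$
Choosing $y$ small and then $x$ small makes this at most $0.6$. ∎

**Remark.** Every proof below uses only the convergence of the threshold and (13). The exact null quantile also satisfies (13). All results therefore hold with a consistent estimate of that quantile, which gives asymptotic level $\alpha$.

## C Proof of Proposition 2

(i) The exact kernel is invariant under coordinate sign changes. The left side of (8) is therefore $\langle f_u,Kf_u\rangle$, which gives the upper bound. Lemma 4 gives the lower bound.

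(ii) With a common bandwidth, $\rho_j=u^T\omega_j/\|\omega_j\|$ does not depend on its value. By (5), (7) and Cauchy–Schwarz, $A\le C(\sum_j\rho_j^{4p})^{1/2}$. Since $\mathbf E\rho_j^{4p}\le Cd^{-2p}$, Markov's inequality finishes the proof. ∎

## D Proof of Proposition 3

**The first frequency.** The sum $d^{-1/2}\sum_i(u_i\omega_{1i})_+$ has mean $\|u\|_1/\sqrt{2\pi d}\ge c$ and variance at most $1/d$. So w.h.p. it is at least some constant $c_1>0$. W.h.p. we also have $\|\omega_1\|^2\le2d$ and $\sqrt d/2\le|I_0|\le\sqrt d$.

On these events, each term of the sum is at most $\sqrt2\|u\|_\infty=o(1)$. Moreover,
$$\sum_{i\in I_0}|u_i\omega_{1i}|\le(|I_0|/d)^{1/2}\le d^{-1/4}.$$
Put $t_1=\min\{c_1,t_0\}/2$. Adding positive terms one at a time, we find a set $I_1$, disjoint from $I_0$, with
$$d^{-1/2}\sum_{i\in I_1}u_i\omega_{1i}\in[t_1/2,t_1].$$
Let $\theta^*$ equal $1$ on $I_0$, $d^{-1/2}$ on $I_1$, and $0$ elsewhere. Then $\|w_1\|^2\le3$ and $u^Tw_1\in[t_1/4,t_0]$. By (2) and Lemma 1, $s(w_1)\ge c$.

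**Near orthogonality.** Consider the Gram matrix of the $2m$ functions $e^{\pm\mathrm iw_j^Tx}$ in $L^2(\gamma)$. Its $2\times2$ diagonal blocks have norm at most $2$. For every $\theta\in\Theta_1$, the remaining entries have squared Frobenius norm at most
$$2\sum_{j\ne k}\sum_\pm\exp\Big(-\sum_{i\in I_0}(\omega_{ji}\pm\omega_{ki})^2\Big).\tag{15}$$
In each term at least one row is not the first, and $\sup_z\mathbf Ee^{-(z+\xi_0)^2}=3^{-1/2}$. Given $\omega_1$, the expectation of (15) is therefore at most $4m^23^{-|I_0|/2}=o(1)$. So w.h.p. the Gram matrix has norm at most $3$ for all $\theta\in\Theta_1$.

Centering cannot increase the operator norm, so $\|K\|_{\rm op}\le3/(2m)$. Finally, $\|K\|_{\rm HS}^2\le\|K\|_{\rm op}\operatorname{tr}K\le2/m$. The bound on $A(\theta^*)$ follows from (3). ∎

## E Proof of Proposition 4

Fix $T$ with $|T|=k$. Let $\omega_{T,i}\in\mathbb R^k$ be column $i$ of $\Omega$ restricted to $T$. The vectors $e_i=\omega_{T,i}/\|\omega_{T,i}\|$ are independent and uniform on the sphere. Let $U_T$ be the matrix with columns $u_ie_i$. Then
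$$(u^Tw_j)_{j\in T}=U_Tz,\qquad z_i=\theta_i\|\omega_{T,i}\|,\qquad\|z\|^2=\sum_{j\in T}\|w_j\|^2.$$
The matrix $U_T$ does not depend on $\theta$, so it suffices to bound its norm.

For a unit vector $x$, the even moments of $\sqrt k\,e_i^Tx$ are at most those of $\xi_0$. Hence
$$\mathbf Ee^{ak(e_i^Tx)^2}\le(1-2a)^{-1/2}\le e^{2a}\qquad(0\le a\le1/4).$$
Taking $a=u_i^2/(4\|u\|_\infty^2)$ and multiplying over $i$ gives
$$\mathbb P\big(k\|U_T^Tx\|^2>2+4\|u\|_\infty^2y\big)\le e^{-y}.$$
Set $y=k\log(10m/\delta)$. Take a union bound over a $1/2$-net of the sphere of size at most $5^k$, over at most $m^k$ sets $T$, and over $k\ge1$. The failure probability is at most $\sum_k(\delta/2)^k\le\delta$. Outside this event,
$$\|U_T\|_{\rm op}^2\le8/k+16\|u\|_\infty^2\log(10m/\delta)\quad\text{for all }T.\qquad∎$$

## F Proof of Theorem 1

By Proposition 1, applied with the alignment bounds for both variables, it suffices to prove the statement about $A$.

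**Lower bound.** If $m\ge b^{-2}$, then $m\ge d^p\ge d^2$, and Lemma 4 applies. Otherwise $m<d^{2p-1}$, and Proposition 3 applies. In both cases $\sup_\theta A\ge c\max\{m^{-1/2},b\}$.

**Upper bound.** Since $A\le1$, we may assume $m\ge12$. Put $k_0=\lceil m/2\rceil$, and let $\mu$ be the $k_0$-th smallest of the numbers $\|w_j\|^2$. By (7),
$$N\ge c\min\{\mu,1\}\sqrt m.\tag{16}$$
We split the signal into small and large summands, a standard device for empirical moments (see [1]). The cutoff is
$$\tau=d^{-5/4}\ \text{ if }\log(em)\le d^{1/4},\qquad\tau=1\ \text{ otherwise}.$$

**Step 1: small summands.** We show that w.h.p., for all $\theta$,
$$\sum_j\min\{s(w_j),\tau\}\le2\sum_j\bar s(w_j)+C\tau d\log(md)+C.\tag{17}$$
W.h.p. all $|\omega_{ji}|$ lie in $[1/B,B]$, where $B=Cmd$. Condition on these magnitudes. The signs remain independent and uniform.

For fixed $\theta$, the variables $W_j=\min\{s(w_j),\tau\}$ are independent, lie in $[0,\tau]$, and have means at most $\bar s(w_j)$. The latter depend only on the magnitudes. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbf Ee^{W_j/\tau}\le e^{2\bar s(w_j)/\tau}$. Therefore
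$$\mathbb P\Big(\sum_jW_j>2\sum_j\bar s(w_j)+\tau y\Big)\le e^{-y}.$$

Apply this on a grid of mesh $(mB\sqrt d)^{-1}$ in $[0,mB]^d$. The grid has at most $\exp(Cd\log(md))$ points. Rounding $\theta$ to it moves each $w_j$ by at most $1/m$. Both $\min\{s,\tau\}$ and $\bar s$ are $2$-Lipschitz, so (17) holds on the whole cube.

Outside the cube, every $\|w_j\|$ is at least $m$. There $\sum_js(w_j)\le C$ by (5), and (17) again holds.

By the choice of $\tau$ and the bound $b\ge d^{-p}$, we have $\tau d\log(md)\le C(1+b\sqrt m)$. Combining (17) with (9) gives
$$\sum_j\min\{s(w_j),\tau\}\le C(bN+1+b\sqrt m).\tag{18}$$

**Step 2: large summands.** We show that w.h.p., for all $\theta$,
$$\sum_{j:\,s(w_j)>\tau}s(w_j)\le C.\tag{19}$$
The sum is empty if $\tau=1$, so assume $\log(em)\le d^{1/4}$.

For $y\in\{2^a:a\in\mathbb Z\}$, consider the frequencies with $y\le\|w_j\|^2<2y$. Order them by decreasing $\rho_j^2=(u^Tw_j)^2/\|w_j\|^2$. Proposition 4, applied to the first $k$ of them, and (4) give
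$$\rho_{(k)}^2\le C\big(k^{-1}+d^{-13/20}\big).$$
If the $k$-th frequency has $s>\tau$, then (5) and $p\ge2$ give $\rho_{(k)}^2\ge c\sqrt\tau=cd^{-5/8}$. Since $5/8<13/20$, the second term can be absorbed, and $\rho_{(k)}^2\le C/k$. By (5), this frequency contributes at most $Ck^{-2}\min\{y,1/y\}$. Summing over $k$ and over dyadic $y$ proves (19).

If $\mu\ge1$, then (16), (18) and (19) give $A(\theta)\le C(b+m^{-1/2})$.

**Step 3: short frequencies.** When $\mu<1$, the additive constants above are too large, and we argue directly. Put
$$\beta_i^2=\min_{|T|=k_0}\|\omega_{T,i}\|^2/k_0.$$
Using the $k_0$ shortest frequencies, we obtain
$$\sum_i\theta_i^2\beta_i^2\le\mu,\qquad V_i\ge e^{-1}k_0\theta_i^2\beta_i^2.\tag{20}$$
Call coordinate $i$ *good* if $\beta_i^2\ge c_0=1/(64e)$, and *bad* otherwise. Write $\theta=\theta^{\rm g}+\theta^{\rm b}$ accordingly.

We first handle the bad coordinates. The bound $\mathbb P(\chi_k^2\le kx)\le(ex)^{k/2}$ and a union bound over $T$ give $\mathbb P(\beta_i^2\le x)\le(16ex)^{k_0/2}$. Since $k_0\ge6$,
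$$\mathbb P(\beta_i^2\le2^{-a}c_0)\le2^{-k_0}8^{-a}\qquad(a=0,1,\dots).$$
Hence $\mathbf E[\beta_i^{-4}\mathbf 1\{i\text{ bad}\}]\le C2^{-k_0}$. By Cauchy–Schwarz, the $i$-th column $\Omega_{\cdot i}$ satisfies
$$\mathbf E\big[\|\Omega_{\cdot i}\|^2\beta_i^{-2}\mathbf 1\{i\text{ bad}\}\big]\le Cm2^{-k_0/2}\le C.$$
Thus w.h.p. $\sum_{i\text{ bad}}u_i^2\|\Omega_{\cdot i}\|^2\beta_i^{-2}\le C$. The triangle inequality, Cauchy–Schwarz and (20) then give
$$\|\Omega(\theta^{\rm b}\odot u)\|_{2p}\le\|\Omega(\theta^{\rm b}\odot u)\|_2\le C\sqrt\mu.\tag{21}$$

For the good coordinates we use the matrix deviation inequality [18, Theorem 11.1.5]. For any norm $\|\cdot\|_*\le\|\cdot\|_2$ on $\mathbb R^m$ and any bounded set $E\subset\mathbb R^d$, it states that
$$\mathbf E\sup_{x\in E}\big|\|\Omega x\|_*-\mathbf E\|\Omega x\|_*\big|\le C\,\mathbf E\sup_{x\in E}|\omega_1^Tx|.$$
Take the $\ell_{2p}$ norm and $E=\{z\odot u:\|z\|\le1\}$. The last expectation is $\mathbf E\|\omega_1\odot u\|\le1$. So w.h.p., for all $z$,
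$$\|\Omega(z\odot u)\|_{2p}\le C\big(\|z\|+m^{1/(2p)}\|z\odot u\|\big).\tag{22}$$

By (20), $\|\theta^{\rm g}\|^2\le C\mu\le C$, and $m\theta_i^2\le CV_i$ for good $i$. Using (5), (21) and (22), and then (11), we get
$$\sum_js(w_j)\le C\|\Omega(\theta\odot u)\|_{2p}^{2p}\le C\big(\mu^p+m\|\theta^{\rm g}\odot u\|^{2p}\big)\le C\Big(\mu+\sum_iu_i^{2p}V_i\Big).$$
By (16) and (7), the right side is at most $C(m^{-1/2}+d^{1/2-p})N$. Since $d^{1/2-p}\le b$, the proof is complete. ∎

## G Proof of Theorem 2

**Step 1: the limit of $J$.** HSIC is the squared norm of the cross-covariance $C_{XY}$. Its influence function is $2\langle C_{XY},\phi(x)\otimes\phi'(y)-C_{XY}\rangle$. Hence
$$n\hat\sigma^2=4\langle\sqrt n\,\hat C,\hat\Sigma\sqrt n\,\hat C\rangle,$$
where $\hat\Sigma$ is the empirical covariance of the tensor products of the empirically centered features. We have $\hat\Sigma\to C_X\otimes C_Y$ in probability. Jointly with (12),
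$$n\hat\sigma^2\xrightarrow{d}4\sum_i\lambda_i^2Z_i^2=\|\nabla Q(Z)\|^2,$$
which is positive almost surely. For each candidate, therefore,
$$\sqrt n\,J\xrightarrow{d}J_\infty=\frac{Q(Z)-r}{\|\nabla Q(Z)\|}.$$

**Step 2: weak candidates have small objectives.** Let $\mathcal A=\{z:Q(z)\le r\}$ be a candidate's limiting acceptance region. By convexity, every $z\in\mathcal A$ satisfies
$$r\ge Q(z)\ge Q(Z)-\|\nabla Q(Z)\|\,\|Z-z\|.$$
Thus $J_\infty\le\operatorname{dist}(Z,\mathcal A)$. Gaussian concentration [11] states that
$$\mathbb P(Z\in\mathcal A)\,\mathbb P(\operatorname{dist}(Z,\mathcal A)\ge y)\le e^{-y^2/4}.$$
Call a candidate *weak* if its limiting power is below $0.95$, and set $y=2\sqrt{\log(2000M)}$. Every weak candidate has
$$\mathbb P(J_\infty\ge y)\le20e^{-y^2/4}=0.01/M.$$

**Step 3: the given candidate has a large objective.** For the pair in the hypothesis, (14) holds. Also
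$$\mathbf E\|\nabla Q(Z)\|^2\le4\big(\|\lambda\|_2^2+hS\|\lambda\|_\infty\big).$$
By Markov's inequality, with probability at least $0.98$,
$$J_\infty\ge\frac{c\,hS}{\|\lambda\|_2+\sqrt{hS\|\lambda\|_\infty}}>y,$$
provided the constant in the hypothesis is large enough.

By the portmanteau theorem and a union bound, the probability of selecting a weak candidate has limit superior at most $0.03$. The test sample is independent of the selection, and the family is finite. The power therefore has limit inferior at least $0.97\cdot0.95>0.9$. ∎

## H Proof of Theorem 3

(i) Condition on the frequencies. By Proposition 3, w.h.p. some pair in $\Theta\times\Theta$ has
$$S\ge c/m^2,\qquad\|\lambda\|_2\le2/m,\qquad\|\lambda\|_\infty\le4/m^2.$$
Apply Theorem 2 with $M\le9^d$.

(ii) If $m\ge b^{-2}$, use Lemma 4 and Proposition 1. Otherwise Proposition 3 applies. For a candidate pair, put $S_1=s(w_1)s'(w_1')$. The limit (12) of its one-frequency statistic satisfies
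$$\big|\sqrt{Q_h}-\sqrt{hS_1}\big|\le\sqrt{Q_0}.$$
Since $\sum_i\lambda_i\le1$, the right side is a $1$-Lipschitz function of $\xi$ with mean at most $1$. It exceeds $1+y$ with probability at most $e^{-y^2/2}$.

Take a union bound over at most $9^d$ candidates. With probability whose limit inferior is at least $0.99$, all the one-frequency training statistics satisfy
$$\big|\sqrt{n\,\mathrm{HSIC}_n}-\sqrt{hS_1}\big|\le C\sqrt d.$$
Some candidate has $S_1\ge c$. When $h/d$ is large enough, the selected pair therefore has $S_1\ge c/4$. The norm bounds of Proposition 3 hold for all candidates, so this pair has $AA'\ge c'/m$ when all $m$ frequencies are used. Proposition 1 gives it limiting power at least $0.99$ for $h\ge Cm$.

(iii) Fix $v$ and draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $\tilde u$ be an independent copy. By (10), the likelihood ratio of the mixture on $2n$ samples has null second moment
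$$\mathbf E\big(1+\varepsilon^2\langle f_u,f_{\tilde u}\rangle\big)^{2n}\le\mathbf Ee^{2h(u^T\tilde u)^2}\le(1-4h/d)^{-1/2}.$$
For $h\le d/100$, the total variation distance between the mixture and the null is therefore less than $0.1$. This proves the first claim, including for randomized tests.

If $h\le cR(m,d)$, then Theorem 1 and Proposition 1 bound the limiting power of every fixed pair by $0.6$. The power after independent training is an average of finitely many such powers, which proves the second claim. ∎

## I Limitations

The alignment bounds hold for finite $m$ and $d$. The power guarantees are local, with $n\to\infty$ taken first, and we do not give finite-sample power bounds at a fixed $\varepsilon$.

Our learning rules search exponentially many candidates, and we prove nothing about gradient ascent. Low-degree lower bounds for a related model [17] suggest that efficient algorithms need more training samples. We do not know whether the term $m\sqrt d$ is necessary for Rule A.

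Finally, the ISA data of [15] are not of the form (1). Our results identify a possible mechanism for that experiment, but do not establish its cause.
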